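# Checkpoint Models for Stochastic Capacity Expansion under Markov Uncertainty: A Tight Trade-off between Size and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage stochastic capacity expansion model has one integer decision vector at each node of a scenario tree. Partially adaptive models reduce this number at some loss in cost. We determine the worst-case trade-off when the uncertainty is a finite Markov chain, discounted investment prices are deterministic and nonincreasing, and operating costs are given by general linear programs. For fixed $\rho\ge1$ and a sufficiently large fixed number of states, $\exp(\Theta(T^{1/\lfloor\rho\rfloor}))$ decision vectors are necessary and sufficient to come within a factor $\rho$ of the optimum over $T$ periods. The upper bound is attained by an explicit mixed integer program whose capacity targets depend on the states observed at a few dates. We also prove that one target per period and state suffices for a polylogarithmic ratio, whatever the number of technologies. In contrast, approximating the optimum within any constant is PSPACE-hard. Hence no polynomial-time method with access to a mixed integer programming oracle has a constant ratio, unless the polynomial hierarchy collapses. The lower bounds use constant prices and a number of technologies that grows with $T$.

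**Keywords:** capacity expansion, multi-stage stochastic integer optimization, partial adaptivity, hardness of approximation

## 1 Introduction

In capacity expansion planning, indivisible and irreversible investments are made while demands and operating costs are gradually revealed. The planning of electric power generation is a leading example. A two-stage model fixes all investments in advance. A multi-stage model lets them depend on the observed history, which can lower the cost considerably (Huang and Ahmed 2009) but requires a number of integer variables exponential in the horizon.

Several models lie between these two. Zou, Ahmed and Sun (2016) propose the partially adaptive (PA) model, in which investments adapt until a period $\mu$ and are then frozen. They bound its gap additively through linear relaxations and solve it recursively to build a multi-stage policy. Basciftci et al. (2019) and Kayacık et al. (2024) optimize the dates at which plans are revised, and Wang et al. (2026) limit the number of revisions in each scenario. Closest to our models, Castro et al. (2022) index the integer variables by part of the history of a Markov chain and compare several choices computationally. To our knowledge, this literature contains neither a subexponential model with a ratio bounded over all instances nor a lower bound that covers every way of compressing the tree.

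Ratio guarantees are known for special covering problems, for example with a fixed number of stages (Swamy and Shmoys 2012) or online (Alon et al. 2009). Grandoni et al. (2013) and Adamczyk et al. (2017) study universal solutions, which fix the response to each request in advance. Their benchmarks are the clairvoyant optimum and the best universal solution, respectively. On the negative side, Condon et al. (1997) use interactive proofs to show that certain stochastic problems are PSPACE-hard to approximate.

In this paper, we ask how small a model can be if its cost must stay within a given factor of the multi-stage optimum. We use the generic model of Zou et al. (2016), with Markov data on $S$ states and deterministic, nonincreasing discounted prices. Our contributions are as follows.

1. We introduce *checkpoint models*. For every integer $k\ge1$, one of them has at most $TS^{\lceil kT^{1/k}\rceil}$ decision vectors and ratio at most $k$ (Theorem 1). By comparison, the PA model has unbounded ratio for every $\mu<T$.

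2. We prove that this dependence on $T$ is optimal. For fixed $k$ and a large enough constant $S$, every fixed ratio below $k+1$ requires $\exp(\Omega(T^{1/k}))$ decision vectors in the worst case, however they are assigned to nodes (Theorems 3 and 4).

3. We show that the *memoryless* model, which has only $ST$ decision vectors, has ratio $O(\log^5T\log^2(ST))$ for every Markov chain (Theorem 2).

4. We prove that every constant ratio is PSPACE-hard to achieve (Theorem 5). This limits recursive algorithms as well as single models.

Section 2 develops the models, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the Online Supplement.

## 2 Model development

### 2.1 Multi-stage model with Markov data

Let $\xi_1,\dots,\xi_T$ be a Markov chain, not necessarily homogeneous, with at most $S$ states per period, where $S,T\ge2$. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. A *node* $n$ of the scenario tree is a history of probability $p_n>0$. It has period $t_n$, last state $s_n$ and parent $a(n)$. The set of its nonempty prefixes is $\mathcal P(n)$. We allow $\xi_1$ to be random, and the initial capacity is zero.

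There are $I$ technologies, with construction limits $\mathbf u\in\mathbb Z_+^I$. Operating the capacity $\mathbf X$ in period $t$ and state $s$ costs
$$f_t(\mathbf X,s)=\min\{\mathbf b_{ts}^\top\mathbf y:\ \mathbf A_{ts}\mathbf y\le\mathbf X,\ \mathbf B_{ts}\mathbf y=\mathbf d_{ts},\ \mathbf y\ge0\},\tag{2.1}$$
where $\mathbf b_{ts}\ge0$. The multi-stage model is
$$[\Pi_{\rm MS}]\quad v^{\rm MS}=\min\Big\{\sum_np_n\big(\mathbf a_{t_n}^\top\mathbf x_n+f_{t_n}(\mathbf X_n,s_n)\big):\ \mathbf X_n=\sum_{m\in\mathcal P(n)}\mathbf x_m\le\mathbf u,\ \mathbf x_n\in\mathbb Z_+^I\Big\}.$$
A feasible solution is called a *policy*. Throughout, we assume that $v^{\rm MS}<\infty$ and
$$\mathbf a_1\ge\mathbf a_2\ge\dots\ge\mathbf a_T\ge0.\tag{2.2}$$
In generation expansion, (2.2) says that construction costs grow no faster than the interest rate.

### 2.2 Checkpoint model

Choose sets of dates $R=(R_t)$ with $R_0=\emptyset$ and $t\in R_t\subseteq R_{t-1}\cup\{t\}$. The *record* in period $t$ is $\kappa_t=(t,(\xi_\tau)_{\tau\in R_t})$. Records form a Markov chain, whose transition probabilities we denote by $P(\kappa,\kappa')$.

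The model assigns a target $\mathbf z_\kappa$ to each record. In each period, the planner builds whatever part of the current target is missing:
$$[\Pi_{\rm CP}(R)]\quad v^{\rm CP}(R)=\min_{\mathbf z_\kappa\in\mathbb Z_+^I,\ \mathbf z_\kappa\le\mathbf u}\ \mathbb E\sum_{t=1}^T\Big(\mathbf a_t^\top(\mathbf X_t-\mathbf X_{t-1})+f_t(\mathbf z_{\kappa_t},\xi_t)\Big).$$
Here $\mathbf X_t=\mathbf X_{t-1}\vee\mathbf z_{\kappa_t}$, and $\vee$ is the componentwise maximum. Since $f_t$ is nonincreasing, every solution gives a policy that costs at most its objective value. The choice $R_t=\{t\}$ is the *memoryless model*, with value $v^{\rm ML}$.

The model can be written without the scenario tree. Let $z_{i\kappa}=\sum_{l=1}^{u_i}z_{il\kappa}$, with binary variables $z_{i1\kappa}\ge z_{i2\kappa}\ge\cdots$. For each record $\kappa$ of period $t$, impose
$$\theta_{il\kappa}\ge a_{it}z_{il\kappa},\qquad\theta_{il\kappa}\ge\sum_{\kappa'}P(\kappa,\kappa')\theta_{il\kappa'}.$$
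By (2.2) and backward induction, the least feasible $\theta_{il\kappa}$ is the expected price of unit $(i,l)$ at its first request from period $t$ on, counted as zero if there is none. The investment cost is therefore $\mathbb E\sum_{i,l}\theta_{il\kappa_1}$. Adding one copy of (2.1) per record gives a mixed integer linear program (MILP). Its size is polynomial in the data, in $\sum_iu_i$ and in the number of records.

**Example 1.** Take one technology with price 1. The only demand is one unit in period $T$, which occurs with probability $p\in(0,1)$ independently of the past and must be met. Then $v^{\rm MS}=v^{\rm ML}=p$, while the PA model has value 1 for every $\mu<T$.

### 2.3 Number of decisions

A policy *uses at most $M$ decisions* if there is a set $\mathcal Z\subset\mathbb Z_+^I$ with $|\mathcal Z|\le M$ such that every node satisfies
$$\mathbf X_n=\mathbf X_{a(n)}+\mathbf z\quad\text{or}\quad\mathbf X_n=\mathbf X_{a(n)}\vee\mathbf z\qquad\text{for some }\mathbf z\in\mathcal Z.$$
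The choice of $\mathbf z$ may depend on the entire history, and operations may use all installed capacity. The definition covers PA models, checkpoint models, and any model that merges the expansion variables $\mathbf x_n$ into $M$ groups.

Let $M_\rho(T,S)$ be the least $M$ such that every instance with $T$ periods and at most $S$ states has a policy that uses at most $M$ decisions and costs at most $\rho v^{\rm MS}$.

## 3 Performance of $\Pi_{\rm CP}(R)$

Fix an optimal policy $(\mathbf x_n^*,\mathbf X_n^*)$. Put $c_n=\mathbf a_{t_n}^\top\mathbf x_n^*$ and write $v^{\rm MS}=C_{\rm inv}+C_{\rm op}$, where $C_{\rm inv}=\sum_np_nc_n$.

Our approach is to replace the forgotten history by an invented one and copy the optimal policy along it. We use only that $f_t$ is nonnegative and nonincreasing. The results of this section therefore also hold with integer operating variables.

### 3.1 Proxy histories

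A *proxy* for a record $\kappa$ is a node $\gamma(\kappa)$ with the same period and the same current state.

**Lemma 1.** *Let $\mathbf z_\kappa=\mathbf X^*_{\gamma(\kappa)}$. In every scenario, the investment cost is at most the sum of $c_n$ over the nodes $n\in\bigcup_t\mathcal P(\gamma(\kappa_t))$.*

We thus want proxies that resemble true histories and share long prefixes. For independent data, one sampled scenario is enough, much as in boosted sampling (Gupta et al. 2004).

**Proposition 1.** *If $\xi_1,\dots,\xi_T$ are independent, then $v^{\rm ML}\le2C_{\rm inv}+C_{\rm op}$.*

For a Markov chain, the sampled scenario may be incompatible with the current state. Parts of it must then be redrawn.

### 3.2 An upper bound for checkpoint schedules

A *schedule* specifies $\pi(t)\in R_{t-1}\cup\{0\}$ and sets $R_t=R_{\pi(t)}\cup\{t\}$. Thus period $t$ forgets all dates between $\pi(t)$ and $t$. The *depth* of the schedule is $\max_t|R_t|$. Its *load* is the largest number of intervals $(\pi(t),t]$ that contain a common period.

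The next construction is the binomial scheme of Bentley and Saxe (1980) and Griewank (1992).

**Proposition 2.** *If $T<\binom{h+k}{k}$, there is a schedule with depth at most $h$ and load at most $k$.*

**Theorem 1.** *For a schedule of load at most $k$,*
$$v^{\rm MS}\le v^{\rm CP}(R)\le kC_{\rm inv}+C_{\rm op}.$$
*In particular, for every integer $k\ge1$, some checkpoint model with at most $TS^{\lceil kT^{1/k}\rceil}$ records has value at most $kv^{\rm MS}$.*

**Example 2.** For $T=9$ and $k=2$, the sets $R_t$ are
$$\{1\},\ \{1,2\},\ \{1,2,3\},\ \{4\},\ \{4,5\},\ \{4,5,6\},\ \{4,7\},\ \{4,7,8\},\ \{4,7,9\}.$$
For $T=54$, $S=3$ and $k=2$, depth 9 suffices. The model has fewer than $1.1\times10^6$ records, while the tree can have more than $10^{25}$ scenarios.

### 3.3 An upper bound for the memoryless model

Without checkpoints, the proxies of different states must be coordinated in advance. We adapt the tree rounding of Garg et al. (2000), using the same random thresholds for all states.

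Let $N=ST$ and $L=\lfloor\log_2T\rfloor+1$. For the analysis only, let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero. This schedule has depth and load at most $L$. For a node $n$, let $n_1,\dots,n_j=n$ be its prefixes with periods in $R_{t_n}$, and let $n_0$ be the empty history. For a pair $v=(t,s)$ of positive probability with $t\ge t_n$, put $p(n|v)=\mathbb P(\xi_{[t_n]}=n\mid\xi_t=s)$.

Draw independent uniform variables $U_n\in[0,1]$, independently of $\xi$. We call $n=(s_1,\dots,s_{t_n})$

- *active for $v$* if $p(n|v)>0$ and $U_{n_i}\le p(n_i|v)/p(n_{i-1}|v)$ for $i=1,\dots,j$;
- *typical for $v$* if $\mathbb P(\xi_\tau=s_\tau,\ \xi_{\tau'}=s_{\tau'}\mid\xi_t=s)\ge1/(4N^2)$ for all $\tau\le\tau'\le t_n$.

For a single $t\ge t_n$, the node $n$ is active for $(t,\xi_t)$ with probability $p_n$. The key estimate says that, once typicality is required, all periods together lose only a polylogarithmic factor.

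**Proposition 3.** *The probability that $n$ is active and typical for $(t,\xi_t)$ for some $t\ge t_n$ is at most $e^2\big(1+3L^3\ln(4N^2)\big)p_n$.*

**Theorem 2.** *There is an absolute constant $c$ such that*
$$v^{\rm MS}\le v^{\rm ML}\le c\,\log^5T\,\log^2(ST)\,C_{\rm inv}+4C_{\rm op}.$$

No mixing assumption or lower bound on probabilities is needed.

## 4 Lower bounds for approximating $\Pi_{\rm MS}$

One family of instances yields both lower bounds. The planner must buy a written account of a history that ends in the current state. The true account costs about $T$. The chain moves on $k$ time scales, and rewriting the account at any one scale costs about $T$ more.

### 4.1 A family of instances

Take integers $k\ge1$ and $b\ge2$, and $0<\delta\le1/(20k)$ with $1/\delta$ an integer. Put
$$T=b^k,\qquad q=6/\delta,\qquad\Lambda=(k+1)T,\qquad\underline v=(1-(4k+2)\delta)\Lambda-1.$$
Prices are constant in time and all $u_i=1$. We therefore call technologies *items* and treat capacity as a set.

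**Uncertainty.** For $j=1,\dots,k+1$, divide the horizon into consecutive *$j$-slots* of length $b^{j-1}$. The state has $k$ digits in $\{0,\dots,q-1\}$. Digit $j$ is drawn uniformly and independently at the start of each $j$-slot, and stays constant during it. Thus $S=q^k$. For $k=1$ the periods are independent.

**Words.** A *word* of length $t$ is a node of period $t$ with a $d$-bit message attached to each period. Its prefix of length $\tau$ is $w|_\tau$. A test, specified later, declares some words *valid*.

Encode the words of each length injectively by $D=T(k\lceil\log_2q\rceil+d)$ bits. Choose a prime $Q\in(8\Lambda^3D,16\Lambda^3D]$. Let $\varphi_w$ be the polynomial over $\mathbb F_Q$ of degree less than $D$ whose coefficients are the bits of $w$. There is a *primary item* of price $1/Q$ for each $(t,x,y)\in\{1,\dots,T\}\times\mathbb F_Q^2$. The *bundle* of a word $w$ of length $t$ is $\{(t,x,\varphi_w(x)):x\in\mathbb F_Q\}$.

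**Audits.** A *requirement* asks that at least one of some listed sets $E_1,\dots,E_r$ of items be installed. It has the form (2.1) after adding slacks: take nonnegative variables with
$$y_0+\dots+y_r=1,\qquad y_l\le\bar y_i\le X_i\quad(i\in E_l),$$
and charge a penalty on $y_0$. For binary $\mathbf X$, the cost is zero if the requirement is met and equals the penalty otherwise.

The next lemma combines standard tools from probabilistically checkable proofs.

**Lemma 2.** *Fix $\eta\in(0,1)$ and $K\ge1$. Let a Boolean circuit recognize a set $\mathcal C\subseteq\mathbb F_Q^V$. In time polynomial in $|V|$, $Q$ and the circuit size, one can construct priced auxiliary items, and requirements on these and on the items $V\times\mathbb F_Q$, such that:*

*i) if $\sigma\in\mathcal C$ and all items $(v,\sigma_v)$ are installed, then auxiliary items of total price 1 suffice to meet all requirements;*

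*ii) if all requirements are met and the installed auxiliary items cost at most $K$, then for some $\sigma\in\mathcal C$ at least $(1-\eta)|V|$ of the items $(v,\sigma_v)$ are installed.*

For each slot $J$, with last period $t$, and each state $s$, apply Lemma 2 with $\eta=\delta^2$, $K=(k+1)^2/\delta$ and $V=J\times\mathbb F_Q$. Let $\mathcal C$ consist of the strings $(\varphi_{w|_\tau}(x))_{(\tau,x)\in V}$, where $w$ is a valid word of length $t$ with last state $s$. Membership is tested by recovering $w$ through interpolation.

Use new auxiliary items for each pair $(J,s)$, and multiply their prices by $\delta|J|/(k+1)$. Impose the requirements in period $t$ and state $s$, each with penalty $(k+1)|J|$. There are no other costs. For fixed $k$ and $\delta$, the construction takes time polynomial in $b$, $d$ and the circuit size of the validity test.

**Cheap scenarios.** Fix a policy and a scenario. A word is *held* once at least $(1-\delta)Q$ items of its bundle are installed. A slot $J$ *passes* if, in its last period, the requirements of its audit are met and the installed auxiliary items of that audit cost at most $(k+1)|J|$.

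For a passing slot, Lemma 2 supplies a valid word $w^J$ that ends at the end of $J$ in the true state. By averaging, $w^J|_\tau$ is held at the end of $J$ for all but at most $\delta|J|$ periods $\tau\in J$.

A $j$-slot $J$ inside a passing $(j+1)$-slot $J'$ is *kept* if both of the following hold:

- digit $j$ of $w^{J'}$ on $J$ equals the true digit;
- some prefix of $w^{J'}$ ending in $J$ is held at the end of $J$.

**Proposition 4.** *i) Suppose that messages can be chosen nonanticipatively so that the word formed with the true states is always valid. Then $v^{\rm MS}\le(1+\delta)T$.*

*ii) Suppose that a policy costs less than $\underline v$ in some scenario. Then fewer than $\Lambda$ words are held in that scenario, and for some $j\le k$ a passing $(j+1)$-slot contains more than $3\delta b$ kept $j$-slots.*

### 4.2 A lower bound on the number of decisions

A policy with few decisions can hold, at low cost, only words from a short list fixed in advance. Such words are unlikely to match many random digits.

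**Theorem 3.** *Fix an integer $k\ge1$ and $\epsilon\in(0,1)$. There are $S_0$ and $c>0$ with the following property. For all large $T$, some instance of size polynomial in $T$, with constant prices and at most $S_0$ states, forces every policy using at most $\exp(cT^{1/k})$ decisions to cost more than $(k+1-\epsilon)v^{\rm MS}$.*

This matches Theorem 1 and gives our main result.

**Theorem 4.** *i) For every fixed $\rho\ge1$ and every fixed $S$ that is large enough in terms of $\rho$,*
$$\log M_\rho(T,S)=\Theta\big(T^{1/\lfloor\rho\rfloor}\big)\qquad(T\to\infty).$$

*ii) For every fixed $C\ge4$,*
$$\inf\{\rho:\ M_\rho(T,T)\le\exp(\ln^CT)\}=\Theta(\log T/\log\log T).$$

The exponent in part i) changes only at integer ratios. Every fixed ratio below 2 requires exponentially many decisions, while ratio 2 requires $\exp(\Theta(\sqrt T))$. Part ii) shows that the ratio in Theorem 2 cannot be reduced below order $\log T/\log\log T$.

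### 4.3 Hardness of approximation

A recursive algorithm can generate exponentially many decisions while solving only small models, so Theorem 3 does not restrict it. The next result does. Its proof stores an interactive proof in the messages. We modify the protocol of Shamir (1992) and Shen (1992) so that it stays sound when the prover chooses most of the challenges.

**Theorem 5.** *Fix an integer $k\ge1$ and $\epsilon\in(0,1)$. Given an instance and a number $\bar v$, it is PSPACE-hard to distinguish $v^{\rm MS}\le\bar v$ from $v^{\rm MS}>(k+1-\epsilon)\bar v$. This holds with constant prices, binary capacities, and a number of states depending only on $k$ and $\epsilon$. For $k=1$ it holds with independent periods.*

**Corollary 1.** *Suppose that a possibly randomized algorithm computes each purchase from the instance and the observed history in polynomial time, using an MILP oracle. If its expected cost is at most a constant times $v^{\rm MS}$ on all instances, then the polynomial hierarchy collapses.*

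The corollary covers Algorithm 1 of Zou et al. (2016) with fixed $\mu$, run along the observed scenario. For Markov data, each of its subproblems has polynomial size once identical operating problems are merged.

## 5 Concluding remarks

For Markov data and nonincreasing deterministic prices, we have determined how the number of expansion decisions must grow with the horizon at each fixed ratio. Checkpoint models attain this rate. They keep the current state and a few earlier ones, and reuse capacity that is already installed.

The results concern worst cases, and we report no computational experiments. The lower bounds use general linear recourse, many technologies and no effective discounting. They leave room for better guarantees under merit-order dispatch or a fixed discount rate. We have not optimized the logarithmic exponents in Theorem 2, and the best ratio of a polynomial-size model remains open.

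## References

M. Adamczyk, F. Grandoni, S. Leonardi, and M. Włodarczyk. When the optimum is also blind: a new perspective on universal optimization. *ICALP*, 2017.

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

B. Basciftci, S. Ahmed, and N. Gebraeel. Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. arXiv:1906.03513, 2019.

E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36(4), 2006.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

M. P. Castro, M. Bodur, and Y. Song. Markov chain-based policies for multi-stage stochastic integer linear programming with an application to disaster relief logistics. arXiv:2207.14779, 2022.

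A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2), 1997.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, and M. Singh. Set covering with our eyes closed. *SIAM Journal on Computing*, 42(3), 2013.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1), 1992.

A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. *STOC*, 2004.

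K. Huang and S. Ahmed. The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research*, 57(4), 2009.

S. E. Kayacık, B. Basciftci, A. H. Schrotenboer, and E. Ursavas. Adaptive multistage stochastic programming. arXiv:2401.07701, 2024.

G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30(3), 2001.

A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40(6), 2011.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4), 1992.

A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39(4), 1992.

C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4), 2012.

C. Wang, A. S. Estes, and J.-P. P. Richard. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166, 2026.

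J. Zou, S. Ahmed, and A. Sun. Partially adaptive stochastic optimization for electric power generation expansion planning. Preprint, July 2016.

## Online Supplement

### Proof of Lemma 1

Fix a scenario and write $\gamma_t=\gamma(\kappa_t)$. Let $\mathcal N_t$ be the set of nodes of $\mathcal P(\gamma_t)$ that lie on no earlier path $\mathcal P(\gamma_\tau)$. The other nodes form an initial segment of $\mathcal P(\gamma_t)$. If this segment is nonempty, it lies on a single earlier path, so its purchases sum to at most $\mathbf X_{t-1}$. Hence
$$\mathbf X_t-\mathbf X_{t-1}=(\mathbf z_{\kappa_t}-\mathbf X_{t-1})^+\le\sum_{n\in\mathcal N_t}\mathbf x_n^*.$$
Multiply by $\mathbf a_t$, use $\mathbf a_t\le\mathbf a_{t_n}$, and sum over the disjoint sets $\mathcal N_t$. $\square$

### Proof of Proposition 1

Let $\xi'$ be an independent copy of $\xi$, and put $\gamma(t,s)=(\xi'_{[t-1]},s)$. Every node in the union of Lemma 1 is $\xi'_{[t]}$ or $\gamma(t,\xi_t)$ for some $t$. Both have the law of $\xi_{[t]}$. Averaged over $\xi'$, the investment cost is thus at most $2C_{\rm inv}$ and the operating cost is $C_{\rm op}$. Some realization of $\xi'$ does at least as well in total. $\square$

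### Proof of Proposition 2

Let $F(h,k)=\binom{h+k}{k}-1$. Then $F(0,k)=F(h,0)=0$ and
$$F(h,k)=F(h,k-1)+1+F(h-1,k).$$
We build a schedule on $F(h,k)$ periods by induction. Start with the schedule for $(h,k-1)$. In the next period $t^*$, set $\pi(t^*)=0$. Finish with the schedule for $(h-1,k)$, with all dates, including 0, shifted by $t^*$.

The interval $(0,t^*]$ adds one to the load of the first part. The date $t^*$ adds one to the depth of the last part. So the depth is at most $h$ and the load is at most $k$. Finally, truncate to $T$ periods. $\square$

### Proof of Theorem 1

For every $t$ and every possible pair $(s',s)$, draw a segment $\Gamma_t(s',s)$ from the law of $(\xi_{\pi(t)+1},\dots,\xi_t)$ given $\xi_{\pi(t)}=s'$ and $\xi_t=s$. Here $\xi_0$ is a constant. All draws are independent of each other and of $\xi$.

Let $\gamma_0$ be empty, and let $\gamma_t$ be $\gamma_{\pi(t)}$ followed by $\Gamma_t(\xi_{\pi(t)},\xi_t)$. For fixed draws, $\gamma_t$ is a function of $\kappa_t$ and is a proxy for it.

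Given $\kappa_t$, the Markov property makes the segments of the true history between consecutive dates of $R_t\cup\{0\}$ independent, with exactly these conditional laws. Hence $\gamma_t$ has the law of $\xi_{[t]}$, and the expected operating cost is $C_{\rm op}$.

The nodes of $\mathcal P(\gamma_t)$ up to period $\pi(t)$ already lie on an earlier path. By Lemma 1, the expected investment cost is at most
$$\sum_t\ \sum_{\pi(t)<\tau\le t}\mathbb E\,c_{\xi_{[\tau]}}\le kC_{\rm inv}.$$
Some realization of the draws has total cost at most the average.

For $h=\lceil kT^{1/k}\rceil$ we have $\binom{h+k}{k}\ge(1+h/k)^k>T$. Proposition 2 then gives a schedule with at most $TS^h$ records. $\square$

### Proof of Proposition 3

We let time run backward from $T$ to $t_n$, with the filtration $\mathcal G_t=\sigma(\xi_t,\dots,\xi_T)$.

*Step 1: supermartingales.* For $0\le i\le j$, put $Z_i(t)=p(n_i\mid(t,\xi_t))$. By the Markov property, this is the conditional probability of the prefix $n_i$ given $\mathcal G_t$. It is therefore a martingale in backward time.

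The measure $\tilde{\mathbb P}=\mathbb P(\cdot\mid\xi_{[t_n]}=n)$ has density $Z_j(t)/p_n$ on $\mathcal G_t$. Under this measure $Z_j>0$, and
$$\tilde{\mathbb E}\Big[\frac{Z_i(t-1)}{Z_j(t-1)}\,\Big|\,\mathcal G_t\Big]=\frac{\mathbb E[Z_i(t-1)\mathbf 1\{Z_j(t-1)>0\}\mid\mathcal G_t]}{Z_j(t)}\le\frac{Z_i(t)}{Z_j(t)}.$$

Let $A_i$ be the event that the chain is in state $s_{n_i}$ in period $t_{n_i}$, and let $A_0$ be the sure event. Define
$$W_i(t)=\frac{\mathbb P(A_i\mid\xi_t)}{\mathbb P(A_i\cap A_j\mid\xi_t)}\ge1.$$
The Markov property gives
$$Z_i(t)=\mathbb P(n_i\mid A_i)\,\mathbb P(A_i\mid\xi_t),\qquad Z_j(t)=\mathbb P(n\mid A_i\cap A_j)\,\mathbb P(A_i\cap A_j\mid\xi_t).$$
So $W_i$ is a constant multiple of $Z_i/Z_j$ and is a $\tilde{\mathbb P}$-supermartingale. Also $W_j=1$. Call $t$ typical if $n$ is typical for $(t,\xi_t)$. At typical times, $Z_j(t)>0$ and $W_i(t)\le4N^2$.

*Step 2: few large moves.* Let $\sigma_1$ be the largest typical time. Let $\sigma_{r+1}$ be the largest typical $t<\sigma_r$ at which
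$$|\ln W_i(t)-\ln W_i(\sigma_r)|>1/L\quad\text{for some }i.$$
Let $H$ be the number of times so defined, and set $\sigma_r=t_n$ for $r>H$. These are stopping times in backward time.

Put $\Phi=\sum_{i<j}\ln W_i\ge0$. The function $\phi(x)=x-1-\ln x$ is nonnegative, and it is at least $1/(3L^2)$ when $|\ln x|\ge1/L$. Optional stopping gives $\tilde{\mathbb E}[W_i(\sigma_{r+1})/W_i(\sigma_r)]\le1$. Hence
$$\tilde{\mathbb E}[\Phi(\sigma_r)-\Phi(\sigma_{r+1})]\ge\tilde{\mathbb E}\sum_{i<j}\phi\Big(\frac{W_i(\sigma_{r+1})}{W_i(\sigma_r)}\Big)\ge\frac{\tilde{\mathbb P}(H>r)}{3L^2}.$$
The left sides sum to $\tilde{\mathbb E}[\Phi(\sigma_1)-\Phi(t_n)]\le L\ln(4N^2)$. Therefore $\tilde{\mathbb E}H\le1+3L^3\ln(4N^2)$.

*Step 3: activation.* For every typical $t$, some $r\le H$ satisfies $|\ln W_i(t)-\ln W_i(\sigma_r)|\le1/L$ for all $i$. If $n$ is active at $t$, it follows that
$$U_{n_i}\le e^{2/L}Z_i(\sigma_r)/Z_{i-1}(\sigma_r)\qquad(i=1,\dots,j).$$
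Given $\xi$, this event has probability at most $e^2Z_j(\sigma_r)$. The probability in the statement is thus at most
$$e^2\sum_r\mathbb E[Z_j(\sigma_r)\mathbf 1\{H\ge r\}]=e^2p_n\tilde{\mathbb E}H.\qquad\square$$

### Proof of Theorem 2

Fix $v=(t,s)$. Call a node $n$ of period $t$ *good* for $v$ if it is typical for $v$ and
$$f_t(\mathbf X_n^*,s)\le4\,\mathbb E[f_t(\mathbf X^*_{\xi_{[t]}},s)\mid\xi_t=s].$$
Under $p(\cdot|v)$, typicality fails with probability at most $N^2/(4N^2)=1/4$. The displayed inequality fails with probability at most $1/4$. So the number $Y$ of good active nodes has $\mathbb EY\ge1/2$.

Consider nodes $n,n'$ of period $t$ with positive conditional probability, and let $i$ be the largest index with $n_i=n'_i$. Both are active with probability $p(n|v)p(n'|v)/p(n_i|v)$. For fixed $n$ and $i$, the sum over $n'$ is at most $p(n|v)$. Hence $\mathbb EY^2\le(L+1)\mathbb EY$, and
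$$\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(2L+2).$$

Take $r=\lceil(2L+2)\ln(2N)\rceil$ independent copies of the thresholds. With probability at least $1/2$, every $v$ has a good node that is active in some copy. On this event, use such nodes as proxies. The operating cost is then at most $4C_{\rm op}$.

Let $\bar c_n$ be the sum of $c_m$ over $m\in\mathcal P(n)$ with $t_m>\pi(t_n)$. The load bound gives $\sum_np_n\bar c_n\le LC_{\rm inv}$. If $n$ is the proxy of $v$, the total cost along $\mathcal P(n)$ is $\sum_i\bar c_{n_i}$, and every $n_i$ is typical for $v$ and active for $v$ in some copy.

By Lemma 1, the investment cost is at most the sum of $\bar c_n$ over all copies and all nodes $n$ that are active and typical for some $(t,\xi_t)$. By Proposition 3, this sum has expectation at most
$$r\,e^2\big(1+3L^3\ln(4N^2)\big)L\,C_{\rm inv}=O(L^5\log^2N)\,C_{\rm inv}.$$
Conditioning on the event that all proxies exist at most doubles it. Choose thresholds that attain at most the conditional average. $\square$

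### Proof of Lemma 2

We use two published results.

- *Assignment testers* (Dinur 2007; see also Ben-Sasson et al. 2006). There are $c_1>0$ and a polynomial-time map from a Boolean circuit to a 3CNF formula in its inputs and extra variables, with two properties. Every accepted input extends to a satisfying assignment. If the input part of an assignment has relative distance at least $\alpha\in(0,1]$ from every accepted input, then the assignment violates at least a fraction $c_1\alpha$ of the clauses.
- *Parallel repetition* (Rao 2011; Dinur and Steurer 2014). Consider a one-round game of two noncommunicating players in which the questions and the first player's answer leave at most one winning answer for the second. If its value is at most $1-\alpha$, then its $r$-fold repetition has value at most $\exp(-c_2\alpha^2r)$, for an absolute $c_2>0$.

Encode the elements of $\mathbb F_Q$ by Hadamard codewords of length less than $2Q$. Distinct codewords differ in half their positions. Apply the tester to a circuit that accepts exactly the symbolwise encodings of the strings in $\mathcal C$.

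Given a set $Z$ of installed items of $V\times\mathbb F_Q$, define a game that performs one of two tests with equal probability.

1. The first player receives a random clause and returns a satisfying assignment of it. The second receives a random variable of the clause and returns a bit. They win if they agree.
2. The first player receives a random $v\in V$ and returns $y\in\mathbb F_Q$. The second receives a random input variable in block $v$ and returns a bit. They win if $(v,y)\in Z$ and the bit agrees with the codeword of $y$.

Suppose that for every $\sigma\in\mathcal C$, more than $\eta|V|$ of the items $(v,\sigma_v)$ are missing from $Z$. A strategy of the second player is an assignment. If its input part has distance at least $\eta/4$ from every accepted input, test 1 fails with probability at least $c_1\eta/12$.

Otherwise the input part is within $\eta/4$ of the encoding of some $\sigma\in\mathcal C$. Against that exact encoding, test 2 fails with probability at least $\eta/2$. Against the actual assignment, it therefore fails with probability at least $\eta/4$. Thus, for some $r$ depending only on $\eta$ and $K$, the $r$-fold repeated game has value below $1/K^2$.

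We turn the repeated game into requirements as in the MinRep problem of Kortsarz (2001). For each player, create an auxiliary item for every question and answer, priced at half the probability of the question. For each possible pair of questions, create one requirement with one set per answer of the first player. This set contains the item of that answer, the item of the agreeing answer of the second player, and all items $(v,y)$ named in the answer. The construction has polynomial size and does not depend on $Z$.

For i), buy one answer per question according to $\sigma$ and a satisfying extension of its encoding. The total price is 1.

For ii), let $\ell$ and $\ell'$ count the installed answers to the two random questions. Then $\mathbb E(\ell+\ell')\le2K$. Answering uniformly among installed answers wins with probability at least
$$\mathbb E\frac1{\ell\ell'}\ge\mathbb E\frac4{(\ell+\ell')^2}\ge\frac1{K^2},$$
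by Jensen's inequality. So the supposition about $Z$ is false. $\square$

### Two counting bounds

Distinct bundles share fewer than $D$ items. By inclusion–exclusion, a set that contains at least $\alpha Q$ items from each of $\ell$ distinct bundles has price at least
$$\alpha\ell-\frac{\ell^2D}{2Q}\ge\alpha\ell-\frac{\ell^2}{16\Lambda^3}.\tag{S.1}$$

Next, compare at most $\ell$ independent uniform digits with prescribed ones, and put $r=\lceil\delta\ell\rceil$. The probability of at least $\delta\ell$ agreements is at most
$$\binom\ell rq^{-r}\le\Big(\frac e{\delta q}\Big)^r\le2^{-\delta\ell}.\tag{S.2}$$

### Proof of Proposition 4

i) In each period, buy the bundle of the current word. This costs $T$ in total. By Lemma 2, the audits at each of the $k+1$ levels can be met at total cost $\delta T/(k+1)$.

ii) If $\Lambda$ words are held, (S.1) gives a cost of at least $(1-\delta)\Lambda-1\ge\underline v$. So fewer are held. Suppose now that no passing slot contains more than $3\delta b$ kept slots of the next lower level.

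For a period $\tau$, let $J_1\subset\dots\subset J_{k+1}$ be the slots that contain it. Call $\tau$ *regular* if all these slots pass, each $w^{J_i}|_\tau$ is held at the end of $J_i$, and none of $J_1,\dots,J_k$ is kept.

For regular $\tau$, the $k+1$ words $w^{J_i}|_\tau$ are distinct. Indeed, suppose that $w^{J_i}|_\tau=w^{J_{j+1}}|_\tau$ with $i\le j$. The word $w^{J_i}$ ends in the true state inside $J_j$, and digit $j$ is constant on $J_j$ in every history. So $w^{J_{j+1}}$ has the true digit $j$ on $J_j$. The common prefix is held at the end of $J_i$, and hence at the end of $J_j$. Thus $J_j$ is kept, a contradiction.

Let $F$ be the number of periods that lie in a slot that does not pass. These slots cost at least $(k+1)F$ in penalties and auxiliary items. Among the other periods, at most $(k+1)\delta T$ fail the holding condition, and at most $3k\delta T$ lie in kept slots. Each remaining period is regular and contributes $k+1$ held words of its own length. By (S.1), the total cost is at least
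$$(k+1)F+(1-\delta)(k+1)\big(T-F-(4k+1)\delta T\big)-1\ge\underline v.$$
This contradicts the hypothesis. $\square$

### Proof of Theorem 3

Take $d=0$ and declare all words valid. Then $v^{\rm MS}\le(1+\delta)T$ by Proposition 4.

Consider a policy with decision set $\mathcal Z$, where $|\mathcal Z|\le M$. Since capacities are binary, the installed set is always a union of at most $T$ members of $\mathcal Z$.

Let $\mathcal H$ be the set of words whose bundle has at least $Q/(2T)$ items in some member of $\mathcal Z$ of price less than $\Lambda$. With $\alpha=1/(2T)$ and $\ell=4\Lambda T$, the right side of (S.1) is $2\Lambda-T^2/\Lambda>\Lambda$. Hence $|\mathcal H|\le4\Lambda TM$.

Consider a scenario of cost less than $\underline v$. Every member of $\mathcal Z$ used in it has price less than $\Lambda$, so every held word belongs to $\mathcal H$. Take the $(j+1)$-slot given by Proposition 4, and the held prefix associated with its last kept $j$-slot. This word of $\mathcal H$ has the true digit $j$ on more than $3\delta b$ of the $j$-slots of the $(j+1)$-slot in which it ends.

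For a fixed word and a fixed $j$, this event has probability at most $2^{-\delta b}$ by (S.2). The expected cost of the policy is therefore at least
$$\big(1-4k\Lambda TM\,2^{-\delta b}\big)\,\underline v.\tag{S.3}$$

Choose $\delta$ small in terms of $k$ and $\epsilon$. For $M\le2^{\delta b/2}$ and large $b$, (S.3) exceeds $(k+1-\epsilon)(1+\delta)T$. For a general horizon, take $b=\lfloor T^{1/k}\rfloor$ and append periods without operating costs. $\square$

### Proof of Theorem 4

i) Apply Theorems 1 and 3 with $k=\lfloor\rho\rfloor$ and $0<\epsilon<k+1-\rho$.

ii) For the upper bound, take $h=\lceil\ln^2T\rceil$ and $k=\lceil\ln T/\ln\ln T\rceil$. For large $T$,
$$\binom{h+k}k>(h/k)^k\ge(\ln T)^k\ge T.$$
Proposition 2 and Theorem 1 give ratio $k$ with at most $T^{h+1}\le\exp(\ln^4T)$ decisions.

For the lower bound, fix an integer $c>C+1$, and let $k$ be the largest integer with $k^{ck}\le T$. Then $k=\Theta(\log T/\log\log T)$. Use the instance in the preceding proof with $b=k^c$ and $\delta=1/(20k)$, extended to horizon $T$. For large $T$ it has $(120k)^k\le T$ states. Its size need not be polynomial, which does not affect (S.3).

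Here $\delta b=k^{c-1}/20$, whereas $\ln M\le\ln^CT=O((k\log k)^C)$. So the first factor in (S.3) tends to 1. Since $(4k+2)\delta\le0.3$, the ratio is at least $k/2$ for large $T$. $\square$

### Proof of Theorem 5

*Step 1: arithmetization.* Let $\Psi$ be a quantified Boolean formula. Shen (1992) gives integer polynomials $P_0,\dots,P_\nu$ in the variables of $\Psi$, of total degree at most $\Delta$, where $\nu$ and $\Delta$ are polynomial in $|\Psi|$. The polynomial $P_0$ can be evaluated efficiently. The polynomial $P_\nu$ is the constant 1 if $\Psi$ is true and 0 otherwise. Moreover,
$$P_i(x)=g_i\big(x,P_{i-1}(x^0),P_{i-1}(x^1)\big).\tag{S.4}$$
Here $x^0$ and $x^1$ are obtained by setting one coordinate $x_l$, determined by $i$, to 0 and 1. The function $g_i(x,y,z)$ is $yz$, $y+z-yz$ or $(1-x_l)y+x_lz$.

*Step 2: a protocol that keeps all claims.* The protocol has $G=\nu/\delta$ rounds and works over a prime field $\mathbb F$ with $|\mathbb F|>2G$. A *claim* of level $i$ is an assertion $P_i(x)=y$. Initially the only claim is $P_\nu(0)=1$. Each round proceeds as follows, simultaneously for all levels $i\ge1$ that have claims.

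1. Let $C_i$ be the interpolating curve that passes, at parameters $1,2,\dots$, through the points $x^0,x^1$ of all current claims of level $i$. There are at most $G$ such claims, so $C_i$ has degree less than $2G$.
2. The prover sends a univariate polynomial $\chi_i$ of degree at most $2G\Delta$. The verifier checks every claim of level $i$ by (S.4), using the values of $\chi_i$ in place of those of $P_{i-1}\circ C_i$.
3. One challenge $r\in\mathbb F$ is given, and the claims $P_{i-1}(C_i(r))=\chi_i(r)$ are added.

Claims are never removed. A run is accepted if all checks succeed and all claims of level 0 are true at the end. If $\Psi$ is true, sending $\chi_i=P_{i-1}\circ C_i$ leads to acceptance for every sequence of challenges.

Suppose that $\Psi$ is false. In a given round, let $i$ be the lowest level with a false claim. If $i\ge1$ and the checks succeed, then $\chi_i\ne P_{i-1}\circ C_i$. In that case, call the at most $2G\Delta$ points where they agree *dangerous*. Otherwise no point is dangerous. The dangerous set is determined by the earlier rounds and the current message.

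In an accepted run, every challenge that is not dangerous lowers the lowest false level, and this level never reaches 0. Hence **an accepted run has fewer than $\nu$ rounds whose challenge is not dangerous**.

*Step 3: embedding.* Let $b=G\beta$, where the integer $\beta\ge1/\delta$ satisfies $q^\beta>2G$ and
$$2kT\Lambda G\Delta\,2^{-\delta\beta}\le\delta.\tag{S.5}$$
Since $T=(G\beta)^k$, some $\beta=O(\log|\Psi|)$ works for fixed $k$ and $\delta$. Choose $|\mathbb F|$ between $q^\beta$ and $2q^\beta$.

For each $j\le k$, every $(j+1)$-slot hosts one run. Its $j$-slots are grouped into $G$ consecutive rounds of $\beta$ slots each. In a word, each period's message has $k$ fields, and field $j$ in the first period of a round stores the prover's polynomials. The challenge is the integer whose base-$q$ digits are the word's $j$th digits in the $\beta$ slots of the round.

A word is valid if every run completed within it is accepted. The resulting instance is constructed in polynomial time.

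*Step 4: the gap.* If $\Psi$ is true, the honest messages depend only on earlier challenges. Proposition 4 gives $v^{\rm MS}\le\bar v:=(1+\delta)T$.

Suppose that $\Psi$ is false. Fix a policy and a scenario of cost less than $\underline v$. By Proposition 4, some passing $(j+1)$-slot $J'$ has more than $3\delta b$ kept $j$-slots. The run of $w^{J'}$ on $J'$ is accepted. Its rounds with a challenge that is not dangerous contain at most $\nu\beta=\delta b$ slots. Hence some round with a dangerous challenge has more than $2\delta\beta$ kept slots.

Let $J$ be the first of these kept slots. A prefix of $w^{J'}$ ending in $J$ is held at the end of $J$. It includes the message of the round, and so determines the dangerous set. Since $2\delta\beta-1\ge\delta\beta$, the following event $E_J$ occurs:

> At the end of $J$, fewer than $\Lambda$ words are held. One of them ends in $J$ and has, for the round containing $J$, a dangerous challenge that agrees with the true digits on at least $\delta\beta$ later slots of that round.

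Now fix any slot $J$ of level at most $k$, and condition on the history through its end. The held words and their dangerous sets are then fixed, while the later digits of the round are independent and uniform. By (S.2),
$$\mathbb P(E_J)\le2\Lambda G\Delta\,2^{-\delta\beta}.$$
There are at most $kT$ such slots. By (S.5), every policy satisfies
$$\mathbb P(\text{cost}<\underline v)\le\delta.\tag{S.6}$$

Thus $v^{\rm MS}\ge(1-\delta)\underline v$. Since $T\ge1/\delta$, this exceeds $(k+1-\epsilon)\bar v$ when $\delta$ is small enough. $\square$

### Proof of Corollary 1

Let $\rho$ be the ratio of the algorithm. In the preceding reduction, choose constants $k$ and $\delta$ with $\underline v\ge4\rho\bar v$. Run the algorithm on one sampled scenario, and accept if the realized cost is below $\underline v$.

If $\Psi$ is true, Markov's inequality gives acceptance probability at least $3/4$. If $\Psi$ is false, (S.6) applies to every setting of the algorithm's coins and gives acceptance probability at most $\delta$. Hence $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$, and the polynomial hierarchy collapses. $\square$
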